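# Adaptive Federated Learning Over the Air at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a nonconvex model can be trained over an analog multiple-access channel with random fading and symmetric $\alpha$-stable interference, $1<\alpha<2$. Wang et al. gave the rate $\mathcal O(\ln T/T^{1-1/\alpha})$ for the mean squared gradient norm of over-the-air AdaGrad. General heavy-tailed methods raise the exponent to any value below $2(\alpha-1)/(3\alpha-2)$. Both exponents vanish as $\alpha\to1$. Under the same assumptions on the losses and the fading, we prove that a suitably tuned over-the-air Adam converges at the rate $\mathcal O(T^{-2/(6-\alpha)})$, with no error floor. We also prove that no server-side rule improves this by more than a polylogarithmic factor. More generally, the minimax exponent is $2(r-1)/(4r-2-\alpha)$ when the fading has a bounded $r$-th moment, $r\ge2$. For Rayleigh fading we obtain $T^{-1/2}$, up to logarithms, at every tail index.

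**Index Terms:** Federated learning, over-the-air computing, adaptive gradient method, heavy-tailed interference, minimax rate.

## I. Introduction

### A. Motivation

In over-the-air (OTA) federated learning, all clients transmit their gradients at once and the channel adds them. The server sees a randomly weighted sum plus impulsive interference. Wang, Chen, Pappas, Yang, Quek and Poor [1] proposed two adaptive optimizers for this signal, AdaGrad-OTA and Adam-OTA. Their main theorem bounds the mean squared gradient norm of AdaGrad-OTA by $\mathcal O(\ln T/T^{1-1/\alpha})$. Their Adam-OTA bound is $\mathcal O(1/T)$ plus a term that does not decay for fixed hyperparameters. Both bounds involve the $\alpha$-th moment of the interference, which is infinite for a stable law with $\alpha<2$.

The best possible rate for this channel does not follow from the usual theories. Moment-based analyses ignore the symmetry of the interference. Symmetry-based analyses do not apply, because fading acting on heterogeneous gradients produces skewed noise whose law changes with the model. We show that the interaction of the two impairments sets the rate.

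### B. Main Contributions

For fading with a bounded $r$-th moment, let
$$\rho=\frac{2(r-1)}{4r-2-\alpha}.\tag{1}$$
The setting of [1] is $r=2$, where $\rho=2/(6-\alpha)$.

- Adam-OTA attains $\mathcal O(T^{-\rho})$ for $2\le r\le1+\alpha$ (Theorem 1). The result covers stable interference and every positive mean channel gain.
- A trigonometric receiver attains $\mathcal O(T^{-\rho})$ for every $r\ge2$, and $\mathcal O((\ln T)^{2-\alpha/2}/\sqrt T)$ under Rayleigh fading (Theorem 2).
- No server rule beats $T^{-\rho}$ by more than a polylogarithmic factor, even if it knows the fading and interference laws (Theorem 3).

The table compares the exponents of $1/T$.

| Result | Exponent | $\alpha=1.1$ | $\alpha=1.5$ |
|---|---|---|---|
| AdaGrad-OTA [1] | $1-1/\alpha$ | 0.091 | 0.333 |
| Clipping or normalization [6]–[8] | below $2(\alpha-1)/(3\alpha-2)$ | 0.154 | 0.400 |
| Theorems 1 and 3, finite-variance fading | $2/(6-\alpha)$, optimal | 0.408 | 0.444 |
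| Theorem 2, Rayleigh fading | $1/2$ | 0.500 | 0.500 |

### C. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\nabla_if$ for a partial derivative. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the history before the transmission in round $t$. We use $\chi^2(P\|Q)=\int(dP/dQ-1)^2dQ$. The letter $c$ denotes a positive constant that may change between lines. It is absolute, except in Lemma 5 and Theorem 3, where it may depend on the fixed problem parameters. Constants in $\mathcal O(\cdot)$ bounds on rates are independent of $d$, $N$ and $T$. Auxiliary symbols are local to each appendix.

## II. Related Work

Analog gradient descent over fading channels was studied in [2], and stable interference was added in [3]. Remedies proposed after [1] include median-anchored clipping [4] and variance reduction [5].

With only a bounded $p$-th noise moment, clipping and normalization find an $\epsilon$-stationary point with the optimal $\epsilon^{-(3p-2)/(p-1)}$ samples [6]–[8]. Stable noise permits any $p<\alpha$. To our knowledge, this is the best earlier rate valid for the whole channel model of [1]. Standard AdaGrad and Adam have recently been analyzed under such moment conditions [9], [10]. The view of an adaptive stepsize as a clipping device, which we use, appears in [6].

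Armacki et al. [11] obtain $\widetilde{\mathcal O}(T^{-1/2})$ when the entire noise is symmetric, or when it is i.i.d. and one exact gradient is available. Puchkin et al. [12] treat partly symmetric noise in convex problems. The work closest to our upper bounds is He [13]. He balances the bias and variance of clipping under an assumed decay of tail asymmetry, and obtains the exponent $2\alpha/(3\alpha+2)$. This is (1) at $r=1+\alpha$. For the OTA channel, we show that this exponent is unattainable when $r<1+\alpha$ and can be exceeded when $r>1+\alpha$.

Our lower bound follows the hidden-chain strategy of [14], [15]. Those constructions need polynomially large dimension, and [15] chooses its noise law freely. Neither is affordable here, since every coordinate carries prescribed interference. Low-dimensional lower bounds for exact oracles appear in [16], [17], with a recursive construction in [16]. We also need uniformly small gradients, so we give a separate construction.

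## III. System Model

A server and $N$ clients seek a stationary point of
$$f(w)=\frac1N\sum_{n=1}^Nf_n(w),\qquad w\in\mathbb R^d,$$
where the differentiable loss $f_n$ is known only to client $n$. Training starts at $w_0=0$. As in [1], performance after $T$ rounds is measured by
$$\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2 .$$

## IV. Adaptive Over-the-Air Federated Learning

### A. Gradient Aggregation Over-the-Air

In round $t$ the server broadcasts $w_t$ and receives
$$g_t=X_t+\xi_t,\qquad X_t=\frac1N\sum_{n=1}^Nh_{n,t}\nabla f_n(w_t).\tag{2}$$
The gains $h_{n,t}$ are unobserved i.i.d. copies of $h$. The entries of the vectors $\xi_t$ are i.i.d. copies of $\xi$, independent of the gains. A *server rule* is any measurable, possibly randomized, way of choosing $w_{t+1}$ from $g_0,\dots,g_t$.

### B. Adaptive Gradient Updating

We use Adam-OTA with momentum parameter $\beta_1=0$, which is also the case treated by the proofs in [1]. With $v_{-1}=0$, $0<\beta_2<1$ and entrywise operations, it reads
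$$v_t=\beta_2v_{t-1}+(1-\beta_2)|g_t|^\alpha,\qquad w_{t+1}=w_t-\frac{\eta\,g_t}{(v_t+\varepsilon)^{1/\alpha}}.\tag{3}$$
Define
$$\gamma=\frac{\eta}{\varepsilon^{1/\alpha}},\quad \tau=\Big(\frac{\varepsilon}{1-\beta_2}\Big)^{1/\alpha},\quad \omega_{t,i}=\Big(1+\frac{\beta_2v_{t-1,i}}{\varepsilon}\Big)^{-1/\alpha},\quad \psi(x)=\frac{x}{(1+|x|^\alpha)^{1/\alpha}}.$$
Then (3) is exactly
$$w_{t+1}=w_t-\gamma u_t,\qquad u_{t,i}=\tau\,\psi(\omega_{t,i}g_{t,i}/\tau).\tag{4}$$
The weight $\omega_{t,i}\in(0,1]$ is known before round $t$, and $\tau$ acts as a soft clipping level.

### C. Trigonometric Gradient Updating

Our second rule, *Sine-OTA*, assumes that $\varphi(x)=\mathbb E\cos(x\xi)$ is known. For stable interference this means knowing its index and scale. With $J=\lceil(r-1)/2\rceil$ and parameters $\gamma,\tau>0$, set
$$w_{t+1}=w_t-\gamma\hat g_t,\qquad \hat g_{t,i}=\tau\sum_{j=1}^Jq_j\frac{\sin(jg_{t,i}/\tau)}{\varphi(j/\tau)},\qquad q_j=\frac{2(-1)^{j+1}}{j}\frac{\binom{2J}{J-j}}{\binom{2J}{J}}.\tag{5}$$
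This combines the classical central-difference weights with Fourier deconvolution [18].

## V. Convergence Analysis

### A. Preliminaries

Fix $\alpha\in(1,2]$ and $r\ge2$. The first three assumptions are those of [1].

**Assumption 1.** $f(w_0)-\inf f\le\Delta$.

**Assumption 2.** $\|\nabla f_n(w)\|_\infty\le C$ for all $n$ and $w$.

**Assumption 3.** $\|\nabla f(w)-\nabla f(w')\|_\alpha\le L\|w-w'\|_\alpha$ for all $w,w'$.

**Assumption 4.** $\mathbb Eh=\mu>0$ and $\mathbb E|h-\mu|^r\le\sigma_{\rm c}^r$.

**Assumption 5.** $\xi$ is symmetric, and $\mathbb E\min(\xi^2,x^2)\le\sigma^\alpha x^{2-\alpha}$ for all $x>0$.

Assumption 5 holds, for a suitable $\sigma$, for every symmetric $\alpha$-stable law and every symmetric law with a finite $\alpha$-th moment. Assumption 3 implies Euclidean $L$-smoothness, because the Hessians of a mollification of $f$ are symmetric and have spectral radius at most $L$. The upper bounds use only this consequence.

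Put
$$\bar C=C(\mathbb Eh^2)^{1/2},\quad s=\sigma_{\rm c}C\sqrt{(r-1)/N},\quad V_\tau=\bar C^2+\sigma^\alpha\tau^{2-\alpha},\quad \Upsilon=4(\bar C^\alpha+\sigma^\alpha).$$
Independent centered variables satisfy $\|\sum Y_n\|_{L^r}^2\le(r-1)\sum\|Y_n\|_{L^r}^2$ [19]. Together with Minkowski's inequality, this gives
$$\mathbb E_t|X_{t,i}-\mu\nabla_if(w_t)|^r\le s^r,\qquad \mathbb E_tX_{t,i}^2\le\bar C^2,\qquad \mathbb E_t\min(g_{t,i}^2,\tau^2)\le2V_\tau.\tag{6}$$
Assumptions 1–5 are in force in Sections V-B and V-C.

### B. Convergence Rate of Adam Over-the-Air

The first lemma shows that interference only rescales the mean step, while the additive bias is controlled by the fading.

**Lemma 1.** *There is an absolute constant $c_0$ such that, if $r\le1+\alpha$ and $\tau\ge c_0(\sigma+\mu C)$, then*
$$\mathbb E_tu_{t,i}=\omega_{t,i}\big(\kappa_{t,i}\,\mu\nabla_if(w_t)+e_{t,i}\big),\qquad \mathbb E_tu_{t,i}^2\le2V_\tau,$$
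*where $1/2\le\kappa_{t,i}\le2$ and $|e_{t,i}|\le cs^r\tau^{1-r}$.*

*Proof:* See Appendix A.

An impulse can make $\omega_{t,i}$ very small. The second lemma shows that the weight recovers. Let
$$H=\Big\lceil\frac{2\ln T}{1-\beta_2}\Big\rceil,\qquad \Lambda=\Big(1+\frac{12\Upsilon\ln T}{\varepsilon}\Big)^{1/\alpha}.$$

**Lemma 2.** *If $T\ge4$ and $t+H<T$, then for each $i$ the inequality $\mathbb P_t(\omega_{t+H,i}\ge1/\Lambda)\ge1/2$ holds with probability at least $1-1/T$.*

*Proof:* See Appendix B.

**Theorem 1.** *Let $2\le r\le1+\alpha$, $T\ge4$ and $\tau\ge c_0(\sigma+\mu C)$. Adam-OTA satisfies*
$$\mathcal R_T\le c\big(\Lambda+(\mu L\gamma H)^2\big)\,\mathcal E+\frac{dC^2(H+1)}{T},\qquad \mathcal E=\frac{\Delta}{\mu\gamma T}+\frac{L\gamma dV_\tau}{\mu}+\frac{d\,s^{2r}}{\mu^2\tau^{2r-2}}.\tag{7}$$
*In particular, take $\tau=T^{1/(4r-2-\alpha)}$, any $\varepsilon\in[\ln T,\tau^\alpha)$, and*
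$$\beta_2=1-\varepsilon\tau^{-\alpha},\qquad \eta=\varepsilon^{1/\alpha}\tau^{\alpha-2r}.\tag{8}$$
*Then $\mathcal R_T=\mathcal O(dT^{-\rho})$. For finite-variance fading, this is*
$$\mathcal R_T=\mathcal O\big(d\,T^{-2/(6-\alpha)}\big).$$

*Proof:* See Appendix C.

**Remark 1.** For $1<\alpha<2$,
$$\frac2{6-\alpha}-\frac{2(\alpha-1)}{3\alpha-2}=\frac{2(2-\alpha)^2}{(6-\alpha)(3\alpha-2)}>0,\qquad \frac{2(\alpha-1)}{3\alpha-2}>1-\frac1\alpha .$$
The gain over [1] and [6]–[8] is therefore polynomial in $T$, and the new exponent always exceeds $2/5$.

**Remark 2.** The tuning (8) uses only $T$, $\alpha$ and $r$. Any fixed $\beta_2$ is admissible for large $T$. For $\alpha<2$ one may instead keep $\varepsilon$ fixed, in which case (7) loses only a factor $(\ln T)^{1/\alpha}$.

### C. Convergence Rate of Sine-OTA

Theorem 1 stops at $r=1+\alpha$ because $\psi$ has limited smoothness at the origin. The rule (5) has no such limit.

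**Lemma 3.** *If $\tau\ge2J\sigma$, then*
$$|\mathbb E_t\hat g_{t,i}-\mu\nabla_if(w_t)|\le C^r\,\mathbb E|h|^r\,\tau^{1-r},\qquad \mathbb E_t\hat g_{t,i}^2\le32J^2V_\tau .$$

*Proof:* See Appendix D.

**Theorem 2.** *For every $r\ge2$ and $\tau\ge2J\sigma$, Sine-OTA satisfies*
$$\mathcal R_T\le\frac{2\Delta}{\mu\gamma T}+\frac{32J^2L\gamma dV_\tau}{\mu}+\frac{d\,(C^r\mathbb E|h|^r)^2}{\mu^2\tau^{2r-2}}.\tag{9}$$
*With $\tau=T^{1/(4r-2-\alpha)}$ and $\gamma=\tau^{\alpha-2r}$, this is $\mathcal O(dT^{-\rho})$. If $(\mathbb E|h|^q)^{1/q}\le c_hq$ for all $q\ge2$, as for Rayleigh, Rician and Nakagami fading, then suitable parameters give*
$$\mathcal R_T=\mathcal O\big(d(\ln T)^{2-\alpha/2}/\sqrt T\big).$$

*Proof:* See Appendix E.

### D. A Matching Lower Bound

We need three ingredients. The first is a low-dimensional objective with small gradients that must be explored in many successive stages.

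**Lemma 4.** *Let $k\ge16$ be an integer and $d=5k^2$. There are independent random elements $\mathcal Z_1,\dots,\mathcal Z_K$, with $2^{k-2}\le K\le2^k$, a smooth function $F:\mathbb R^d\to[0,\infty)$ determined by them, and open sets $\Omega_1\subset\dots\subset\Omega_K$, such that:*

1. *$F(0)\le ck^32^k$, and everywhere $\|\nabla F\|\le ck^3$ and $\|\nabla^2F\|\le ck^4$.*
2. *$\Omega_j$ is determined by $\mathcal Z_j,\dots,\mathcal Z_K$, and $\mathbb P(x\notin\Omega_j)\le2^{-4k}$ for each fixed $x$.*
3. *On $\Omega_j$, $F$ equals a smooth function $F^{(j)}:\mathbb R^d\to\mathbb R$ determined by $\mathcal Z_1,\dots,\mathcal Z_j$.*
4. *$\|\nabla F\|\ge1/2$ on $\Omega_K$.*

*Proof:* See Appendix F.

The second ingredient is a fading law under which three clients can conceal their sum. Let $Z$ be the centered infinitely divisible variable with
$$\mathbb Ee^{\mathrm iuZ}=\exp\Big(\lambda\int_0^\tau(e^{\mathrm iux}-1-\mathrm iux)\,\frac{dx}{x^2}\Big).\tag{10}$$

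**Lemma 5.** *Let $\xi$ have a fixed nondegenerate symmetric $\alpha$-stable law, $1<\alpha<2$. Let $0<B\le1$, $\tau\ge4/B$ and $0<\lambda\le1/\tau$. There are a law $Q$ and continuous functions $b_1,b_2,b_3:[-\lambda B/20,\lambda B/20]\to[-B,B]$, with $\sum_jb_j(m)=m$, such that the following holds. If $Z_1,Z_2,Z_3$ are independent copies of $Z$, independent of $\xi$, then the law $P_m$ of $\sum_j(1+Z_j)b_j(m)+\xi$ satisfies*
$$\chi^2(P_m\|Q)\le c\lambda^2\tau^{\alpha-2}.$$

*Proof:* See Appendix G.

The proof uses the classical logarithmic shift that appears when a skewed 1-stable law is rescaled [20]. It moves nearly all dependence on $m$ into rare large jumps, which the interference masks.

The resulting client signals need not be gradient fields. However, the law of (2) is unchanged when the clients are permuted. The third lemma exploits this by lamination, a standard device in the calculus of variations [21].

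**Lemma 6.** *Let $f$ be smooth, let $a>0$, and let $a_1,\dots,a_N:\mathbb R^d\to[-a,a]^d$ be continuous with average $\nabla f$. For small $\delta>0$ there are random smooth functions $f_1^\delta,\dots,f_N^\delta$, with average $f$ and $\|\nabla f_n^\delta\|_\infty\le4a$, such that for each fixed $w$,*
$$\min_{\pi}\max_n\|\nabla f_n^\delta(w)-a_{\pi(n)}(w)\|\to0\quad\text{in probability as }\delta\to0 .$$
*The minimum is over permutations of the clients.*

*Proof:* See Appendix H.

**Theorem 3.** *Fix $1<\alpha<2$, $r\ge2$, a nondegenerate symmetric $\alpha$-stable interference law, and positive $\mu,\sigma_{\rm c},C,L,\Delta$. For all large $T$ there are $d,N\le c\ln^2T$ and a nonnegative fading law satisfying Assumption 4 with the following property. For every server rule there are smooth losses satisfying Assumptions 1–3 such that*
$$\mathbb P\Big(\min_{0\le t\le T}\|\nabla f(w_t)\|^2\ge\frac{T^{-\rho}}{(\ln T)^{c}}\Big)\ge\frac12 .$$

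*Proof:* See Appendix I.

**Remark 3.** The upper bounds are linear in $d$ and uniform in $N$, so they match Theorem 3 up to polylogarithmic factors. No guarantee with polynomial dependence on $d$ and $N$ can have an exponent larger than $\rho$. In particular, a guarantee of this kind at rate $\mathcal O(1/T)$, without a floor, is impossible for the channel (2).

**Remark 4.** The hard fading law depends on $T$. The hard local losses have large curvature, which is allowed because Assumption 3 constrains only their average. The theorem does not cover protocols that change what the clients transmit.

## VI. Conclusion

For OTA learning with finite-variance fading and symmetric stable interference, the minimax rate is $T^{-2/(6-\alpha)}$ up to logarithms, and Adam-OTA attains it. Higher fading moments raise the optimal exponent toward $1/2$ according to (1). We leave open the analysis with $\beta_1>0$, the removal of the logarithmic gap, and a matching lower bound with $d$ and $N$ held constant.

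## Appendix

### A. Proof of Lemma 1

We have
$$\psi'(x)=(1+|x|^\alpha)^{-1-1/\alpha},\qquad \psi''(x)=-(1+\alpha)\operatorname{sgn}(x)|x|^{\alpha-1}(1+|x|^\alpha)^{-2-1/\alpha}.$$
The function $\psi''$ is bounded, is $(\alpha-1)$-Hölder on $[-2,2]$, and has a bounded derivative on $|x|\ge1$, all with absolute constants. Since $0\le r-2\le\alpha-1$, it follows that $|\psi''(x)-\psi''(y)|\le c|x-y|^{r-2}$. Hence
$$|\psi(y+x)-\psi(y)-\psi'(y)x-\tfrac12\psi''(y)x^2|\le c|x|^r .$$

Drop the indices, and put $m=\nabla_if(w_t)$ and $\theta=\tau/\omega\ge\tau$, so that $u=\omega\theta\psi(g/\theta)$. Apply the expansion with $y=\xi/\theta$ and $x=X/\theta$. These variables are conditionally independent. Since $\psi$ and $\psi''$ are odd, their terms have mean zero. With $\kappa_0=\mathbb E_t\psi'(\xi/\theta)$, (6) gives
$$|\theta\,\mathbb E_t\psi(g/\theta)-\kappa_0\mu m|\le c\,\theta^{1-r}\mathbb E_t|X|^r\le c\mu|m|(\mu C/\tau)^{r-1}+cs^r\tau^{1-r}.\tag{11}$$

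Also $0\le1-\psi'(x)\le2\min(1,|x|)$, so Assumption 5 gives $0\le1-\kappa_0\le2(\sigma/\tau)^{\alpha/2}$. For large $c_0$ we therefore have $\kappa_0\in[3/4,1]$, and the first term on the right of (11) is at most $\mu|m|/4$. Absorbing that part of the error into $\kappa$ proves the first claim. The second follows from $|u|\le\min(|g|,\tau)$ and (6). ∎

### B. Proof of Lemma 2

Let $Y_j=|g_{j,i}|^\alpha$. Markov's inequality, (6) and Assumption 5 give $\mathbb P_j(Y_j>y)\le\Upsilon/y$. Therefore
$$\mathbb E_j\min(Y_j,\Upsilon T^2)\le\Upsilon(1+2\ln T).$$
With probability at least $1-1/T$, all $Y_j$ with $j<t$ are at most $\Upsilon T^2$. On this event $v_{t-1,i}\le\Upsilon T^2$. Since $\beta_2^H\le T^{-2}$,
$$v_{t+H-1,i}\le\Upsilon+(1-\beta_2)\sum_{j=t}^{t+H-1}\beta_2^{t+H-1-j}Y_j .$$
Truncating these $Y_j$ at $\Upsilon T^2$ changes the weighted sum with conditional probability at most $H/T^2\le1/4$. The truncated weighted sum exceeds $4\Upsilon(1+2\ln T)$ with conditional probability at most $1/4$. Thus, with conditional probability at least $1/2$,
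$$v_{t+H-1,i}\le\Upsilon(5+8\ln T)\le12\Upsilon\ln T,$$
which implies $\omega_{t+H,i}\ge1/\Lambda$. ∎

### C. Proof of Theorem 1

Write $m_{t,i}=\nabla_if(w_t)$, and let $b=cs^r\tau^{1-r}$ be the bias bound of Lemma 1. Smoothness and $|m|b\le\mu m^2/4+b^2/\mu$ give
$$\mathbb E_tf(w_{t+1})\le f(w_t)-\frac{\gamma\mu}4\sum_i\omega_{t,i}m_{t,i}^2+\frac{\gamma db^2}{\mu}+L\gamma^2dV_\tau .$$
Summing over $t$ yields
$$\mathcal W:=\frac1T\sum_{t<T}\sum_i\mathbb E[\omega_{t,i}m_{t,i}^2]\le c\,\mathcal E.\tag{12}$$

It remains to remove the weights. For $t+H<T$, Lemma 2 gives
$$\begin{aligned}\mathbb Em_{t,i}^2&\le C^2/T+2\,\mathbb E\big[m_{t,i}^2\mathbf 1\{\omega_{t+H,i}\ge1/\Lambda\}\big]\\&\le C^2/T+4\Lambda\,\mathbb E[\omega_{t+H,i}m_{t+H,i}^2]+4\,\mathbb E(m_{t+H,i}-m_{t,i})^2.\end{aligned}\tag{13}$$
Splitting each $u_j$ into its conditional mean and a martingale difference, we obtain
$$\mathbb E\|\nabla f(w_{t+H})-\nabla f(w_t)\|^2\le L^2\gamma^2\Big(2H\sum_{j=t}^{t+H-1}\mathbb E\|\mathbb E_ju_j\|^2+4HdV_\tau\Big).\tag{14}$$
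By Lemma 1, $\|\mathbb E_ju_j\|^2\le8\mu^2\sum_i\omega_{j,i}m_{j,i}^2+2db^2$. Put $\zeta=\mu L\gamma H$. The sum of (14) over $t<T-H$, divided by $T$, is then at most
$$L^2\gamma^2\big(16H^2\mu^2\mathcal W+4H^2db^2+4HdV_\tau\big)\le c(\zeta^2+\zeta)\,\mathcal E .$$
Now sum (13) over $i$ and $t<T-H$, and bound each of the at most $H$ remaining rounds by $dC^2$. Since $\zeta\le\Lambda+\zeta^2$, (12) gives (7).

Under (8) we have $\gamma=\tau^{\alpha-2r}$ and $T=\tau^{4r-2-\alpha}$. Each term of $\mathcal E$ is then $\mathcal O(d\tau^{2-2r})=\mathcal O(dT^{-\rho})$. Moreover $\Lambda=\mathcal O(1)$ and $H\le2\tau^\alpha+1$. Because $\alpha\le r$, we get $\gamma H=\mathcal O(1)$ and $H/T=\mathcal O(\tau^{2-2r})$. ∎

### D. Proof of Lemma 3

For $0<x\le1/(2\sigma)$, Assumption 5 gives
$$1-\varphi(x)\le\mathbb E\min(x^2\xi^2/2,\,2)\le2^{1-\alpha}(\sigma x)^\alpha\le1/2 .$$
Since $|q_j|\le2/j$, we obtain $|\hat g_{t,i}|\le4J\min(|g_{t,i}|,\tau)$. The second-moment bound follows from (6).

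Let $S(x)=\sum_jq_j\sin(jx)$. The binomial expansion of $(2\sin(x/2))^{2J}$ shows that
$$S'(x)=1-(2\sin(x/2))^{2J}\Big/\binom{2J}{J}.$$
As $0\le2J-(r-1)<2$, we have $|S'(x)-1|\le2|x|^{r-1}$, so $|S(x)-x|\le|x|^r$. By symmetry of $\xi$, averaging $\hat g_{t,i}$ over the interference gives $\tau S(X_{t,i}/\tau)$. The bias is therefore at most $\tau^{1-r}\mathbb E_t|X_{t,i}|^r\le\tau^{1-r}C^r\mathbb E|h|^r$. ∎

### E. Proof of Theorem 2

Let $b$ be the bias bound of Lemma 3. Smoothness and Young's inequality give
$$\mathbb E_tf(w_{t+1})\le f(w_t)-\frac{\gamma\mu}2\|\nabla f(w_t)\|^2+\frac{\gamma db^2}{2\mu}+16J^2L\gamma^2dV_\tau .$$
Summation proves (9), and the first rate follows by substitution.

For the second rate, take $r=\lceil\ln T\rceil$, $\tau=(eCc_h+2\sigma)r$ and $\gamma=(J^2V_\tau T)^{-1/2}$. Then $b\le\tau e^{-r}\le\tau/T$, so (9) is $\mathcal O(dJ\sqrt{V_\tau/T})$. This is the stated bound. ∎

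### F. Proof of Lemma 4

*Construction.* Let $\varrho(x)=(1+\|x\|^2)^{1/2}$. Its gradient and Hessian have norm at most 1, and $\|\nabla\varrho\|\ge1/2$ wherever $\varrho\ge2$. Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. Set
$$M_0=k^3,\qquad A_l=M_l/k^2,\qquad W_l=M_l/(4k),\qquad M_{l+1}=2M_l+16A_l .$$
For $l\le k$ we have $2^lM_0\le M_l\le2^{l+1}M_0$, $A_l\ge2$ and $W_l\ge2k$.

We define random functions $F_l$ on $(\mathbb R^{5k})^l$, starting from $F_0=0$. Let $U,U'$ be independent copies of $F_l$. Independently, draw a *key* $z$ uniformly from the ball of radius $8A_l$ about the origin of $\mathbb R^{5k}$. Omitting the index $l$ on $A,M,W$, put
$$F_{l+1}(y,x)=q+U'(y)+S\Big(\frac qA\Big)\big(U(y)-U'(y)+M\big)+S\Big(\frac q{2A}\Big)S\Big(\frac{U(y)}W\Big)P,\tag{15}$$
where $q=\varrho(x-z)$ and $P=\varrho(x)-q+8A\in[0,16A]$. Call the three step factors $S_1,S_2,S_3$, in order of appearance. Finally, let $F=F_k$.

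*Values.* By induction $F_l\ge0$. We claim that $F_l-\sum_{j\le l}\varrho(x_j)$ lies in a deterministic interval $I_l$ of length $M_l$ containing 0. Take $I_0=[0,M_0]$. The identity
$$F_{l+1}-\varrho(x)=(1-S_1)U'+S_1U+S_1M+8A-(1-S_2S_3)P$$
shows that $I_{l+1}=I_l+[0,M]+[-8A,8A]$ works. Hence $0\le U-U'+M\le2M$ and $F(0)\le k+M_k$.

*Derivatives.* We have
$$\nabla_yF_{l+1}=(1-S_1)\nabla U'+\big(S_1+S_2S'(U/W)P/W\big)\nabla U,\qquad P/W\le64/k.\tag{16}$$
The first and second derivatives in $x$ have norm at most $c(1+M/A)\le ck^2$. The gradient bounds thus obey $G_{l+1}\le(1+c/k)G_l+ck^2$, so $G_l\le ck^3$ for $l\le k$.

The mixed Hessian block has norm at most $cG_l(1/A+1/W)\le ck^3$. Differentiating the coefficient in (16) with respect to $y$ contributes at most $cAG_l^2/W^2\le ck^3$. The Hessian bounds therefore obey $L_{l+1}\le(1+c/k)L_l+ck^3$, so $L_k\le ck^4$. This proves property 1.

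*Small gradients.* We show by induction that
$$\|\nabla F_l\|<1/2\quad\Longrightarrow\quad F_l\le2l.\tag{17}$$
The case $l=0$ is trivial. Suppose $\|\nabla F_{l+1}(y,x)\|<1/2$.

If $q\ge2A$, then $S_1=1$ and (16) gives $\|\nabla U\|<1/2$. Hence $U\le2l\le W$ and $S_3=0$. But then $\nabla_xF_{l+1}=\nabla q$ has norm at least $1/2$, a contradiction.

So $q<2A$, and $S_2$ vanishes nearby. Then
$$\nabla_xF_{l+1}=\big(1+S'(q/A)(U-U'+M)/A\big)\nabla q,$$
which forces $q<2\le A$. Thus $F_{l+1}=q+U'$ nearby, and the induction hypothesis gives $F_{l+1}\le2+2l$.

*Stages.* A point *hits* the key $z$ in (15) if its block $x$ satisfies $\|x-z\|\le4A$. A fixed point hits a given key with probability at most $2^{-5k}$. If $z$ is not hit, then $S_1=S_2=1$.

We split the $2^l-1$ keys of $F_l$ deterministically into $K_l$ ordered nonempty groups. Let $\Omega_j$ be the open set of points that hit no key in groups $j,\dots,K_l$. We maintain the following:

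- (a) On $\Omega_j$, $F_l$ equals a smooth function determined by the first $j$ groups.
- (b) On $\Omega_j$, $F_l\ge M_0(K_l-j+1)$.
- (c) $K_l+1\ge2^l(1-l/(2k))$.

For $l=1$, a single group works. For the induction step, let $p=\lceil2W/M_0\rceil\le\lceil2^l/k\rceil$. Since $K_l\ge\max(1,2^{l-1}-1)$ and $k\ge16$, we have $1\le p\le K_l$. Keep the first $K_l-p+1$ groups of $U$. Merge its remaining groups with $z$ into one group. Then append the groups of $U'$. This gives $K_{l+1}=2K_l+2-p$, which implies (c).

To check (a) and (b), note that $M\ge(K_l+1)M_0$ and consider three cases.

- If $j$ is a kept group, then on $\Omega_j$ we have $U\ge pM_0\ge2W$, and $z$ is not hit. So $F_{l+1}=U+M+\varrho(x)+8A$.
- If $j$ is the merged group, then on $\Omega_j$ we have $F_{l+1}=q+U+M+S_3P\ge M$. This expression does not involve $U'$.
- If $j$ is an appended group, then $U$ and $z$ are determined by earlier groups, and $F_{l+1}\ge U'$.

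In each case (a) and (b) follow from the induction hypothesis.

Let $\mathcal Z_j$ be the groups at level $k$. Property 2 is a union bound over the keys, property 3 is (a), and (c) gives $K\ge2^{k-2}$. On $\Omega_K$ we have $F\ge M_0>2k$, so (17) gives property 4. ∎

### G. Proof of Lemma 5

*Choice of signals.* Put $\bar m=\lambda B/20$ and $\tau_*=B\tau/4\ge1$. The entropy $\mathrm{Ent}(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$ increases on $[1/4,1/2]$, and its range there contains $[0.58,0.68]$. For $|m|\le\bar m$, define $\theta\in[1/4,1/2]$ by $\mathrm{Ent}(\theta)=0.63-m/(\lambda B)$, and set
$$b_1=B\theta,\qquad b_2=B(1-\theta)+m,\qquad b_3=-B .$$
These are continuous in $m$, sum to $m$, and satisfy $b_1,b_2\in[B/4,B]$.

The variable $b_1Z_1+b_2Z_2$ has Lévy density $\lambda x^{-2}\sum_{j\le2}b_j\mathbf 1\{0<x\le b_j\tau\}$. Split off an independent centered component $Y$ with Lévy density $\lambda(B-\bar m)x^{-2}$ on $(0,\tau_*]$. The remaining density $\nu\ge0$ is supported on $(0,4\tau_*]$, and
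$$\nu(x)\le\lambda^2x^{-2}\ \ (x\le\tau_*),\qquad \nu(x)\le2\lambda B\tau_*^{-2}\ \ (x>\tau_*).\tag{18}$$
With $m_0=\lambda B(0.63-\ln4)$, the choice of $\theta$ gives
$$\int_{\tau_*}^\infty x\nu(x)\,dx=\lambda\sum_{j\le2}b_j\ln\frac{4b_j}B=\lambda B\big(\ln4-\mathrm{Ent}(\theta)\big)+e=m-m_0+e,\tag{19}$$
where $|e|\le c\lambda\bar m\le c\lambda^2$.

Thus $P_m$ is the law of the independent sum $(m_0+Y-BZ_3)+R+\xi$, where $R$ is infinitely divisible with Lévy density $\nu$, mean $m-m_0$ and no Gaussian part. Let $Q$ be the law of the same sum without $R$. It does not depend on $m$. By data processing, it suffices to bound the divergence of $R+\xi$ from $\xi$.

*A weighted norm.* The stable density satisfies $p(y)\asymp(1+|y|)^{-1-\alpha}$ [20]. Define $\|u\|_*^2=\int u(y)^2(1+|y|)^{1+\alpha}dy$. Then
$$\chi^2(P_m\|Q)\le c\,\|\mathbb Ep(\cdot-R)-p\|_*^2.\tag{20}$$
The tail bound gives $\|p\|_*<\infty$. The norms of $p'$ and $p''$ are finite by Plancherel's theorem, since their Fourier transforms have two derivatives in $L^2$. Translations satisfy $\|u(\cdot-x)\|_*\le(1+|x|)^{3/2}\|u\|_*$. Taylor's formula for $|x|\le1$, and the triangle inequality otherwise, now give
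$$\|p(\cdot-x)-p+xp'\|_*\le c|x|^{3/2}.\tag{21}$$

Let $(R_t)$ be the Lévy process with $R_1$ distributed as $R$. Dynkin's formula [22] gives
$$\mathbb Ep(\cdot-R)-p=\int_0^1\mathbb E(\mathcal Ap)(\cdot-R_t)\,dt,$$
where, by (19),
$$\mathcal Ap=ep'+\int_0^{\tau_*}[p(\cdot-x)-p+xp']\,\nu(x)\,dx+\int_{\tau_*}^{4\tau_*}[p(\cdot-x)-p]\,\nu(x)\,dx.\tag{22}$$
Since $\int x^2\nu\le2\lambda\tau\le2$ and $|m-m_0|\le1$, we have $\mathbb ER_t^2\le3$ for $t\le1$. The translation bound therefore reduces (20) to $\chi^2(P_m\|Q)\le c\|\mathcal Ap\|_*^2$.

*Bounding (22).* By (18) and (21), the first two terms have norm at most
$$c\lambda^2\tau^{1/2}\le c\lambda\tau^{-1/2}\le c\lambda\tau^{\alpha/2-1}.$$
For the last term, let $\nu_1=\nu\mathbf 1_{(\tau_*,4\tau_*]}$, whose mass is at most $24\lambda/\tau$. The part containing $-p$ has norm at most $c\lambda/\tau$. On $|y|>8\tau_*$ we have $\nu_1*p\le c(\lambda/\tau)p$, which contributes the same amount. On $|y|\le8\tau_*$ we have $\nu_1*p\le2\lambda B\tau_*^{-2}$, which contributes at most $c\lambda B\tau_*^{\alpha/2-1}\le c\lambda\tau^{\alpha/2-1}$. Altogether $\|\mathcal Ap\|_*\le c\lambda\tau^{\alpha/2-1}$. ∎

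### H. Proof of Lemma 6

We use the classical folding map of the affine symmetric group. For $u\in\mathbb R^N$, list the multiset $\{u_n+j:\ n\le N,\ j\in\mathbb Z\}$ in nondecreasing order, breaking ties by $n$. The sum of any $N$ consecutive entries is congruent to $\sum u_n$ modulo 1, and it grows by 1 when the window advances. Let $\Pi(u)$ be the unique window with sum $\sum u_n$.

Equivalently, $\Pi(u)$ is the unique vector of the form $(u_{\pi(n)}+j_n)_n$, with $\pi$ a permutation and integers $j_n$ summing to zero, that satisfies $\Pi_1\le\dots\le\Pi_N\le\Pi_1+1$. Locally only finitely many pairs $(\pi,j)$ occur, each on a closed set. So $\Pi$ is continuous and piecewise affine. Off the hyperplanes $u_n-u_{n'}\in\mathbb Z$, $n\ne n'$, the pair is locally constant.

Put $\Phi_n(u)=\Pi_n(u)-\frac1N\sum_ju_j$, and let $\Phi^\delta$ be its mollification at radius $\delta$. Then $|\Phi_n^\delta|\le1$ and $\sum_n\Phi_n^\delta=0$. Each $\nabla\Phi_n^\delta$ is a convex combination of the vectors $\mathbf e_j-\mathbf 1/N$. At distance more than $\delta$ from the hyperplanes, $\nabla\Phi^\delta_n=\mathbf e_{\pi(n)}-\mathbf 1/N$.

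Tile $\mathbb R^d$ by cubes $\mathcal C$ of side $\delta$ with a uniformly random offset, and let $w_{\mathcal C}$ be their centers. Choose smooth cutoffs $0\le\chi_{\mathcal C}\le1$, supported in the interior of $\mathcal C$, equal to 1 at distance at least $\delta^2$ from its boundary, and with gradient $\mathcal O_d(\delta^{-2})$. Let $A_{\mathcal C}$ be the matrix with rows $a_n(w_{\mathcal C})^\top$. Independently, let $\phi$ be uniform on $[0,1]^N$. Define
$$f_n^\delta(w)=f(w)+\delta^3\sum_{\mathcal C}\chi_{\mathcal C}(w)\,\Phi_n^\delta\big(\phi+\delta^{-3}A_{\mathcal C}w\big).$$
These functions average to $f$, and $\|\nabla f_n^\delta\|_\infty\le3a+\mathcal O_d(\delta)$.

Fix $w$, and let $\mathcal C$ be its cube. With probability tending to 1, $\chi_{\mathcal C}=1$ near $w$ and the argument of $\Phi^\delta$ is farther than $\delta$ from the hyperplanes. In that case
$$\nabla f_n^\delta(w)=a_{\pi(n)}(w_{\mathcal C})+\nabla f(w)-\nabla f(w_{\mathcal C}).$$
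Continuity of the $a_n$ completes the proof. ∎

### I. Proof of Theorem 3

*Step 1: Parameters.* For a large integer $k$, set
$$d=5k^2,\quad N=3d,\quad B=\frac1{kN},\quad g_*=k^{-5}2^{-k/2},\quad \ell=k^6g_*,$$
$$\lambda=k^7g_*,\qquad \tau=(k\lambda)^{-1/(r-1)},\qquad n_0=\Big\lfloor\frac{\tau^{2-\alpha}}{kd\lambda^2}\Big\rfloor .$$
For large $k$, the hypotheses of Lemma 5 hold and $n_0\le2^{3k/2}$. Let $F$ and $K$ come from Lemma 4. Since $1/\rho=2+(2-\alpha)/(2r-2)$, we have $Kn_0\ge2^{k/\rho}k^{-c_1}$ for a constant $c_1$. Choose the least $k$ with $2^{k/\rho}k^{-c_1}>T$. Then $k\asymp\ln T$ and
$$g_*^2/4\ge T^{-\rho}(\ln T)^{-c}.\tag{23}$$

Let $f(w)=g_*\ell F(w/\ell)$. By Lemma 4, its initial gap is at most $c/k$ and $\|\nabla^2f\|\le c/k^2$. Its smoothness constant in the $\alpha$-norm is thus at most $c\sqrt d/k^2\le c/k$. Also $\|\nabla f\|\le ck^3g_*\le\lambda B/20$ for large $k$.

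Index the clients by pairs $(i,j)$ with $i\le d$ and $j\le3$, and put
$$a_{(i,j)}(w)=N\,b_j(\nabla_if(w))\,\mathbf e_i .$$
These fields are continuous, have entries bounded by $1/k$, and average to $\nabla f$. In the *ideal experiment*, the clients transmit these fields through gains distributed as $1+Z$. The received vector at $w$ then has law $\bigotimes_iP_{\nabla_if(w)}$.

*Step 2: The ideal experiment is hard.* Fix a server rule, extended arbitrarily beyond round $T$. Divide the first $Kn_0$ rounds into $K$ blocks of length $n_0$.

Define an *auxiliary experiment* as follows. In block $j$, replace $\nabla f(w)$ by $g_*\nabla F^{(j)}(w/\ell)$, clipped entrywise to $[-\lambda B/20,\lambda B/20]$. Let $E_j$ be the event that $w_t/\ell\notin\Omega_j$ for some $t$ in block $j$.

To bound $\mathbb P(E_j)$, consider a reference experiment. It agrees with the auxiliary one before block $j$, and returns independent samples from $Q^{\otimes d}$ during block $j$. In the reference experiment, the models broadcast in block $j$ are independent of $\mathcal Z_j,\dots,\mathcal Z_K$. By property 2 of Lemma 4, $E_j$ has reference probability at most $n_02^{-4k}$.

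Compare the joint laws of the keys and the transcript through block $j$. By Lemma 5 and successive conditioning, the likelihood ratio of the auxiliary law to the reference law has reference second moment at most
$$(1+c\lambda^2\tau^{\alpha-2})^{dn_0}\le e^{c/k}\le2 .$$
The Cauchy–Schwarz inequality then gives, in the auxiliary experiment,
$$\mathbb P\Big(\bigcup_jE_j\Big)\le2^k\,(2n_02^{-4k})^{1/2}\le2^{1/2-k/4}.$$

By property 3 of Lemma 4, the ideal and auxiliary experiments can be coupled to agree until some $E_j$ occurs. If none occurs, property 4 gives
$$\min_{t\le T}\|\nabla f(w_t)\|\ge g_*/2.\tag{24}$$
For large $k$ we may therefore fix a realization of $F$ for which (24) has probability at least $0.9$ in the ideal experiment.

*Step 3: Actual local losses.* Apply Lemma 6 with $a=1/k$. The law of one channel output is invariant under permutations of the transmitted vectors. It is also continuous in those vectors in total variation, because $\xi_t$ has a density and translation is continuous in $L^1$.

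The total variation distance between the ideal transcript and the transcript generated by $(f_n^\delta)$ is at most the sum of the expected one-round distances, evaluated at the ideal iterates. These iterates are independent of the randomness in Lemma 6. By dominated convergence, the average of this distance over $(f^\delta_n)$ tends to zero as $\delta\to0$. Hence there are deterministic smooth losses $f_n$, with average $f$ and $\|\nabla f_n\|_\infty\le4/k$, for which (24) has probability at least $0.8$.

*Step 4: Admissible fading.* Kunita's moment inequality for compensated Poisson integrals [22, Thm. 4.4.23] gives
$$\mathbb E|Z|^r\le c\big(\lambda\tau^{r-1}+(\lambda\tau)^{r/2}\big)\le c/k .$$
For $x\ge1$, (10) yields $\ln\mathbb Ee^{-xZ}\le\lambda x(1+\ln(x\tau))$. Taking $x=k^2$ shows that $\mathbb P(Z<-1)\le e^{-k^2/2}$ for large $k$. Since $NT\le e^{ck}$, replacing every gain $1+Z$ by $(1+Z)_+$ changes the transcript with probability $o(1)$.

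Let $\bar h=\mathbb E(1+Z)_+$. Take $h=\mu(1+Z)_+/\bar h$ and multiply every loss by $\bar h/\mu$. This rescaling leaves the received signal unchanged, and now $h\ge0$ and $\mathbb Eh=\mu$. Because $|(1+Z)_+-1|\le|Z|$, we have $\bar h\to1$ and $\mathbb E|h-\mu|^r\to0$. The initial gap, the smoothness constant and the local gradient bound are all at most $c/k$. Assumptions 1–4 therefore hold for large $T$, and (23) and (24) prove the theorem. ∎
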